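# When Multiplier Disagreement Outweighs Estimation Lag: Distributed Search for Generalized Nash Equilibria of Merely Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the distributed gradient-based projected algorithm of Lu, Jing, and Wang is studied in games that are monotone but not strongly monotone. The algorithm makes two errors of the order of its diminishing gain: estimates of actions lag behind, and local multipliers disagree. We show that the first error can feed oscillations, that the second damps them, and that their balance decides convergence. For Lipschitz monotone games with a Slater point on a connected undirected graph, the actions converge to a generalized Nash equilibrium if the gain is not square integrable and an explicit inequality holds. When every player's block of the coupled equations is injective, the inequality can be enforced by rescaling those equations. For quadratic games with a unique, interior variational equilibrium and undamped oscillations of simple frequencies, we obtain a criterion that is necessary and sufficient apart from a borderline case. It is linear in the effective resistances of the graph, and it fails for every square-integrable gain. An example converges on a ring and fails on the complete graph.**

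***Index Terms*—Consensus, diminishing gain, effective resistance, generalized Nash equilibrium (GNE), monotone game.**

## I. Introduction

When the players of a game share a constraint, the appropriate solution concept is the generalized Nash equilibrium (GNE) [2]. Convergence proofs for GNE seeking usually rest on strong monotonicity of the pseudo-gradient. Many games, including bilinear zero-sum games, are only monotone, and gradient play can then circle an equilibrium forever [4].

For players who observe the actions on which their costs depend, several remedies are known. Tikhonov regularization was used in [5] and, with nonlinear shared constraints, in [6]. In [7], a forward-backward-forward scheme was combined with steepest descent to reach a prescribed GNE.

When players must estimate these actions through a network, the consensus-based gradient schemes in [8]–[10] were analyzed under strong monotonicity or related strict stability conditions. Merely monotone games without coupled constraints were treated in [11] by adding an anchor state, and in [12] by operator extrapolation. Each of these remedies adds to the algorithm a device that removes oscillations.

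The distributed gradient-based projected (DGP) algorithm of Lu, Jing, and Wang [1] has no such device. It estimates actions by leader-following consensus, estimates the shared multiplier by consensus without integral action, and uses a diminishing gain $\alpha_t$. Both estimators make errors of order $\alpha_t$. In [1], the game is strongly monotone and $\int_0^\infty\alpha_t^2dt<\infty$, so these errors have a finite total effect and can be discarded.

We ask what the two errors do when they are allowed to accumulate. In particular, can they make the algorithm converge in a game where it would otherwise cycle? To our knowledge, this question has not been considered. The contributions are as follows.

1) For Lipschitz monotone games with a Slater point, the DGP algorithm converges if $\int_0^\infty\alpha_t^2dt=\infty$ and the damping due to multiplier disagreement exceeds an explicit bound on the effect of the lag (Theorem 1). Unlike [5]–[7], [11], and [12], no regularization, extrapolation, or extra state is added. If every player's block of the coupled equations is injective, rescaling those equations always enforces the condition.
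2) For monotone quadratic games with a unique, interior variational GNE, the balance is computed exactly for each undamped oscillation (Theorem 2). Suppose that such oscillations exist, that their frequencies are simple, and that the least balance is nonzero. Then the algorithm converges from every initial state if that balance is positive and $\int_0^\infty\alpha_t^2dt=\infty$. Otherwise, the actions have no limit from almost every initial state.
3) Examples show that the constant in Theorem 1 is optimal and that adding communication links can destroy convergence.

Several ideas are borrowed. Consensus without integral action is known to solve a penalized problem [13], and first-order errors of game dynamics were studied for time discretization in [14]. Our Lyapunov function combines Fukushima's gap function [15] with a squared distance, as is customary for projection dynamics. The proof of Theorem 1 first shows that the velocity vanishes and then identifies the limit, as in the analysis of Tikhonov flows in [16].

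Section II describes the game and the algorithm. Section III states and proves the results. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the componentwise positive part is $[\cdot]^+$, the conjugate transpose is $u^{\mathsf H}$, and $\mathrm i=\sqrt{-1}$. The projection onto a closed convex set $\Omega$ is nonexpansive and satisfies

$$(u-P_\Omega(u))^T(P_\Omega(u)-w)\ge0,\qquad w\in\Omega.\tag{1}$$

Let $L$ be the Laplacian of a connected undirected graph with $n\geq2$ nodes and weights $a_{ik}$, and let $L^\dagger$ be its pseudoinverse. Graph matrices act blockwise on stacked vectors. Define

$$R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij},\qquad T_{ij}=n(L^\dagger_{jj}-L^\dagger_{ij}).\tag{2}$$

Here $R_{ij}$ is the effective resistance between $i$ and $j$. Deleting row and column $j$ of $L$ gives a positive definite matrix $L_{(j)}$. Since $LL^\dagger=I-\mathbf 1\mathbf 1^T/n$, we have $L_{(j)}(T_{ij})_{i\ne j}=\mathbf 1$. Thus $T_{ij}$ is the mean time that a random walk with rates $a_{ik}$ takes from $i$ to $j$.

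### B. Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^m$ to minimize $J_i(x_i,x_{-i})$, subject to $g_i(x_i)\le0$ and

$$h(x)=\sum_{j=1}^n(C_jx_j-d_j)=0,\qquad C_j\in\mathbb R^{p\times m}.$$

The setting of [1] is $p=1$ and $d_j=d/n$. Write $\Omega=\prod_i\Omega_i$, $g=(g_i)_i$, $C=[C_1,\dots,C_n]$, $\Psi_i=\nabla_{x_i}J_i$, and $\Psi=(\Psi_i)_i$.

*Assumption 1:* Each $\Omega_i$ is compact and convex, and each $g_i$ is convex with a Lipschitz gradient. The matrix $C$ has full row rank. Some interior point of $\Omega$ satisfies $h=0$ and $g<0$.

*Assumption 2:* $\Psi$ is Lipschitz on $\mathbb R^{nm}$. For some matrix $\Theta$, possibly zero,

$$(\Psi(x)-\Psi(w))^T(x-w)\ge\|\Theta(x-w)\|^2,\qquad x,w\in\Omega.\tag{3}$$

*Assumption 3:* The communication graph is undirected and connected.

A *variational GNE* is a feasible $x$ with $\Psi(x)^T(w-x)\ge0$ for all feasible $w$. Let $\mathcal S$ be the set of these points. For $\lambda=(Y,\omega)\in\mathbb R^p\times\mathbb R^n_+$ and $z=(x,\lambda)$, put $\tilde\omega=[\omega+g(x)]^+$ and

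$$\mathcal L(x,\lambda)=\tfrac12\|h\|^2-Y^Th+\tfrac12\|\tilde\omega\|^2-\tfrac12\|\omega\|^2.$$

This function is convex in $x$ and concave in $\lambda$. Define $G=(G^x,G^\lambda)$ and $v$ by

$$\begin{aligned}G^x&=\Psi+\nabla_x\mathcal L=\Psi(x)+C^T(h-Y)+(\tilde\omega_i\nabla g_i(x_i))_i,\\ G^\lambda&=-\nabla_\lambda\mathcal L=(h,\ \omega-\tilde\omega),\qquad v=P_\Omega(x-G^x)-x.\end{aligned}\tag{4}$$

*Lemma 1 [2], [3]:* Under Assumptions 1 and 2, $\mathcal S$ is nonempty, compact, and convex, and its points are GNEs. The Karush–Kuhn–Tucker set $Z^*=\{z:v=0,\ G^\lambda=0\}$ is compact, and its projection onto the $x$ variable is $\mathcal S$.

### C. The DGP Algorithm

Player $i$ holds $\mathbf x_i=(x_{i1},\dots,x_{in})$, where $x_{ii}=x_i$ and $x_{ij}$ estimates $x_j$. The algorithm of [1] is

$$\begin{cases}\dot x_i=\alpha_t\big(P_{\Omega_i}(x_i-\hat G_i)-x_i\big)\\ \dot x_{ij}=\sum_ka_{ik}(x_{kj}-x_{ij}),\quad j\ne i\\ \dot y_i=\sum_ka_{ik}(y_k-y_i)-\frac{n\alpha_t}2(C_ix_i-d_i)\\ \dot\omega_i=\frac{\alpha_t}2(\tilde\omega_i-\omega_i),\end{cases}\tag{5}$$

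where $\hat G_i=\Psi_i(\mathbf x_i)+C_i^T(h(\mathbf x_i)-y_i)+\tilde\omega_i\nabla g_i(x_i)$. Initial states satisfy $x(0)\in\Omega$ and $\omega(0)\ge0$, and are otherwise arbitrary.

The right side of (5) is locally Lipschitz in the state and grows at most linearly, so solutions are unique and global. They keep $x\in\Omega$ and $\omega\ge0$, since these variables are weighted averages of their initial values and of past projections.

*Assumption 4:* The gain $\alpha_t>0$ is continuously differentiable and nonincreasing, $\alpha_t\to0$, and $\int_0^\infty\alpha_tdt=\infty$.

Square integrability is not assumed. For example, $\alpha_t=(1+t)^{-a}$ is admissible for $0<a\le1$, and it is square integrable exactly when $a>1/2$.

## III. Main Results

We first introduce one quantity for each of the two errors. Let $r(x)=(C_ix_i-d_i)_i$ and $\bar C=\operatorname{diag}(C_1,\dots,C_n)$. Multiplier disagreement will act through

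$$\Phi(x)=\frac n4r^TL^\dagger r,\qquad Q=\nabla^2\Phi=\frac n2\bar C^TL^\dagger\bar C.\tag{6}$$

For feasible $x$, $r^TL^\dagger r$ is the energy of the electrical flow that balances the surpluses $r_i$ over the graph.

For the lag, let $\Lambda_i=\operatorname{diag}(T_{i1}I_m,\dots,T_{in}I_m)$, and let $\beta\geq0$ satisfy

$$\sum_i\|\Psi_i(x+\Lambda_iw)-\Psi_i(x)\|^2\le\beta^2\|w\|^2,\qquad x\in\Omega,\ w\in\mathbb R^{nm}.\tag{7}$$

If each $\Psi_i$ is $\gamma$-Lipschitz in $x_{-i}$, one may take $\beta=\gamma\max_j(\sum_iT_{ij}^2)^{1/2}$. Let $\ell$ be a Lipschitz constant of $\Psi$ on $\Omega$.

**Theorem 1:** Let Assumptions 1–4 hold, and let $\int_0^\infty\alpha_t^2dt=\infty$. Suppose that, for some $q>\ell\beta$,

$$w^TQw\ge q\|w\|^2\quad\text{whenever } Cw=0\text{ and }\Theta w=0.\tag{8}$$

Then $\Phi$ has a unique minimizer $x^\circ$ on $\mathcal S$, and from every initial state each $\mathbf x_i(t)$ converges to $x^\circ$. The distance from $(y_i(t),\omega(t))$ to the multiplier set of $x^\circ$ tends to zero.

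**Corollary 1:** Let Assumptions 1–4 hold with $\int_0^\infty\alpha_t^2dt=\infty$, and suppose that $\|C_iw\|\ge c_0\|w\|$ for all $i$ and $w$, with $c_0>0$. Run (5) with $(\sigma C_i,\sigma d_i)$ in place of $(C_i,d_i)$, where

$$\sigma^2>\frac{2\lambda_{\max}(L)\,\ell\beta}{nc_0^2}.$$

Then the actions converge to a variational GNE of the original game.

*Proof:* Rescaling leaves $\mathcal S$, $\ell$, and $\beta$ unchanged and multiplies $Q$ by $\sigma^2$. If $Cw=0$, the blocks of $\bar Cw$ sum to zero, so $w^TQw\ge nc_0^2\|w\|^2/(2\lambda_{\max}(L))$. Apply Theorem 1. ∎

In the setting of [1], this covers every Lipschitz monotone game with scalar actions and nonzero constraint coefficients that satisfies Assumption 1.

Next, consider quadratic games, for which $\Psi(x)=Ax+b$ with $m\times m$ blocks $A_{ij}$. A *neutral mode* is a vector $u\in\mathbb C^{nm}\setminus\{0\}$ with

$$Au=\mathrm i\theta u,\qquad Cu=0$$

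for some real frequency $\theta\ne0$. These are the oscillations that survive under perfect information. The frequencies are *simple* if each determines $u$ up to a scalar. The *balance* of a mode is

$$\Delta(u)=-\frac n4\sum_{i,j}R_{ij}\Big[\operatorname{Re}\big((C_iu_i)^{\mathsf H}C_ju_j\big)+2\theta\operatorname{Im}\big(u_i^{\mathsf H}A_{ij}u_j\big)\Big].\tag{9}$$

**Theorem 2:** Let Assumptions 1–4 hold with $\Psi(x)=Ax+b$. Suppose that $\mathcal S=\{x^*\}$, where $x^*$ is interior to $\Omega$ and $g(x^*)<0$.

1) If $\int_0^\infty\alpha_t^2dt=\infty$ and $\Delta(u)>0$ for every neutral mode, then each $\mathbf x_i(t)$ converges to $x^*$ from every initial state.
2) Suppose that neutral modes exist and that their frequencies are simple. If $\int_0^\infty\alpha_t^2dt<\infty$, or if $\Delta(u)<0$ for some neutral mode, then $x(t)$ has no limit for Lebesgue-almost every initial state.

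The proofs use the following conventions. We omit the time index and write $w'=\dot w/\alpha$. Identities involving derivatives hold almost everywhere. The letters $K$ and $c$ denote positive constants that may change from line to line.

Put $I(t_1,t_2)=\int_{t_1}^{t_2}\alpha^2dt$. A function $F$ is *negligible* if

$$\Big|\int_{t_1}^{t_2}F\,dt\Big|\le o(1)\,(1+I(t_1,t_2))$$

as $t_1\to\infty$, uniformly in $t_2\ge t_1$. We write $F_1\lesssim F_2$ if $F_1-F_2$ is bounded above by a negligible function. A bounded function $w$ is *small* if $\alpha^2\|w\|$ is negligible. Functions tending to zero are small, and so are bounded multiples of small functions.

*Lemma 2:* Under Assumption 4, the following statements hold.

1) Bounded multiples of $\dot\alpha$ are negligible. If $w$ is bounded and locally absolutely continuous, then $\alpha^2w'$ is negligible.
2) A bounded $w\ge0$ with $\int_{t_1}^{t_2}\alpha w\,dt\le K(1+I(t_1,t_2))$ is small. If $w\ge0$ is small, so is $\sqrt w$.
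3) Let $\int_0^\infty\alpha^2dt=\infty$, and let a continuous $W\ge0$ satisfy
$$W(t_2)-W(t_1)\le-\int_{t_1}^{t_2}\alpha^2\psi\,dt+o(1)(1+I(t_1,t_2)).\tag{10}$$
Suppose that for each $\varepsilon>0$ there is $c>0$ such that, at all large times, $W\ge\varepsilon$ implies $\psi\ge c$. Then $W\to0$.

*Proof:* For 1), use $\int_{t_1}^\infty|\dot\alpha|\,dt=\alpha_{t_1}$ and integrate $\alpha^2w'=\alpha\dot w$ by parts. For 2), use $\alpha\le\alpha_{t_1}$ and then the Cauchy–Schwarz inequality.

For 3), wait until the $o(1)$ term is below $\min\{\varepsilon,c/2\}$. On any later interval where $W\ge\varepsilon$, we have $W(t_2)\le W(t_1)-\frac c2I(t_1,t_2)+\varepsilon$. Hence $W$ falls below $\varepsilon$ at some time and never exceeds $2\varepsilon$ afterward. ∎

Let $Y=\frac1n\sum_iy_i$, $\eta_i=y_i-Y$, and $e_{ij}=x_{ij}-x_j$, and let $e_j=(e_{ij})_{i\ne j}$. From (5),

$$\lambda'=-\tfrac12G^\lambda,\qquad\dot e_j=-L_{(j)}e_j-\mathbf 1\otimes\dot x_j,\qquad\dot\eta=-L\eta-\tfrac{n\alpha}2LL^\dagger r,\tag{11}$$

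$$\hat G_i-G^x_i=\Psi_i(\mathbf x_i)-\Psi_i(x)+\sum_jC_i^TC_je_{ij}-C_i^T\eta_i.\tag{12}$$

Write $\hat x=P_\Omega(x-\hat G)$, so that $x'=\hat x-x$. Assumptions 1–4 are in force in the next three lemmas.

*Lemma 3:* The functions $z$, $z'$, $G'$, and $v'$ are bounded. Moreover, $e$, $\eta$, and $x'-v$ tend to zero.

*Proof:* Since $\|\dot x\|\le K\alpha$ and $r$ is bounded, (11) gives $e,\eta\to0$. By (12), $\hat G-G^x\to0$, and hence $x'-v\to0$. Also, $G^\lambda$ is bounded, because $\omega_i-\tilde\omega_i=\min\{\omega_i,-g_i\}$ and $\omega_i\geq0$.

Let $w\in\Omega$. By (1), $\hat G^T(\hat x-w)\le K$. Since $\hat G-\nabla_x\mathcal L$ is bounded, convexity gives

$$\nabla_x\mathcal L^Tx'\le\mathcal L(w,\lambda)-\mathcal L(x,\lambda)+K.$$

Further, $\nabla_\lambda\mathcal L^T\lambda'\le K$, and concavity gives

$$(\|\lambda\|^2)'=\lambda^T\nabla_\lambda\mathcal L\le\mathcal L(x,\lambda)-\mathcal L(x,0)\le\mathcal L(x,\lambda).$$

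Thus $U=\mathcal L(x,\lambda)+\|\lambda\|^2$ satisfies $U'\le\mathcal L(w,\lambda)+K$.

By Assumption 1, there is a fixed $c>0$ such that we can always choose $w\in\Omega$ with $Y^Th(w)=c\|Y\|$ and all $g_i(w_i)\le-c$. For this $w$,

$$\mathcal L(w,\lambda)\le K-Y^Th(w)+\omega^Tg(w)\le K-c\|\lambda\|.$$

Since $U=\|\lambda\|^2+O(1+\|\lambda\|)$, the function $U$ decreases whenever it is large. Hence $\lambda$ is bounded. Finally, $z'$ is bounded, and $G$ and $v$ are locally Lipschitz functions of $z$. ∎

We now extract the first-order part of (12). Set $\hat A=0$ in the proof of Theorem 1 and $\hat A=A$ in the proof of Theorem 2. Define

$$M=\big[T_{ij}(\hat A_{ij}+C_i^TC_j)\big]_{i,j},\qquad B=\nabla\Phi(x)-Mv,$$

$$\phi_i=\Psi_i(x-\alpha\Lambda_iv)-\Psi_i(x)+\alpha\sum_jT_{ij}\hat A_{ij}v_j.$$

In the first case $\|\phi\|\le\alpha\beta\|v\|$, and in the second case $\phi=0$.

*Lemma 4:* There is a function $\rho\ge0$ such that $\rho\to0$, $\alpha\rho$ is negligible, and

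$$\hat G=G^x+\alpha B+\phi+O(\rho).\tag{13}$$

*Proof:* Put $\bar e_{ij}=e_{ij}+\alpha T_{ij}v_j$ and $\bar\eta=\eta+\frac{n\alpha}2L^\dagger r$, and let $\rho=\|(\bar e,\bar\eta)\|$. Then $\rho\to0$, and (12) gives (13). By (11),

$$\begin{aligned}\dot{\bar e}_j&=-L_{(j)}\bar e_j+\mathbf 1\otimes(\alpha v_j-\dot x_j)+(T_{ij})_{i\ne j}\otimes\tfrac d{dt}(\alpha v_j),\\ \dot{\bar\eta}&=-L\bar\eta+\tfrac n2L^\dagger\tfrac d{dt}(\alpha r).\end{aligned}$$

The blocks of $\bar\eta$ sum to zero, and $\|\alpha v-\dot x\|\le K\alpha(\alpha+\rho)$ by (13). Using Lemma 3, we get $\dot\rho\le-c\rho+K(\alpha^2+|\dot\alpha|)$ for large $t$. Therefore $\int_{t_1}^{t_2}\rho\,dt\le K(1+I(t_1,t_2))$. Multiplying by $\alpha_{t_1}$ shows that $\alpha\rho$ is negligible. ∎

The Lyapunov function is built on the corrected field $f=G^x+\alpha B$. Put $\bar x=P_\Omega(x-f)$, $\bar v=\bar x-x$, and $\nu=-f-\bar v$. By (1), $\nu^T(\bar x-w)\ge0$ for all $w\in\Omega$, and in particular $\nu^T\bar v\geq0$. For $z^*=(x^*,Y^*,\omega^*)\in Z^*$, define

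$$\begin{aligned}E&=\max_{w\in\Omega}\big\{f^T(x-w)-\tfrac12\|x-w\|^2\big\}+\tfrac14\|G^\lambda\|^2=\tfrac12\|\bar v\|^2+\nu^T\bar v+\tfrac14\|G^\lambda\|^2,\\ N&=\tfrac12\|x-x^*\|^2+\|\lambda-\lambda^*\|^2,\qquad V=E+N,\\ D&=(z')^TG'+\|G^\lambda\|^2-\tilde\omega^Tg(x^*)+\nu^T(\bar x-x^*).\end{aligned}$$

*Lemma 5:* With the negligible remainder $\mathcal R=K(\alpha^3+\alpha\rho+|\dot\alpha|)$, and with constants independent of $z^*$,

$$\dot E\le-\alpha\nu^T\bar v-\alpha(z')^TG'-\alpha^2v^T(Qv-Mv')+\alpha\|\phi\|\,\|(G^x)'\|+\mathcal R,\tag{14}$$

$$\dot V\le-\alpha D-\alpha^2\big[(x-x^*)^TB+v^T(Qv-Mv')\big]+K\alpha\|\phi\|+\mathcal R.\tag{15}$$

The four terms of $D$ are nonnegative. The functions $D$, $G^\lambda$, $Cv$, $\Theta v$, and $(G^x)'-\Psi'$ are small.

*Proof:* The maximum in $E$ is attained only at $\bar x$. It is therefore continuously differentiable in $(x,f)$, with gradient $(-\nu,-\bar v)$. Using (11),

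$$\dot E=-\alpha\nu^Tx'-\alpha\bar v^T(G^x)'-\alpha(\lambda')^T(G^\lambda)'-\alpha^2\bar v^TB'-\dot\alpha\,\bar v^TB.$$

Write $x'=\bar v+\delta$ with $\delta=\hat x-\bar x$. By (13), $\|\delta\|\le\|\hat G-f\|\le\|\phi\|+K\rho$. The vector $\hat\nu=x-\hat G-\hat x$ satisfies $\hat\nu^T\delta\ge0$ by (1). Hence

$$-\nu^T\delta\le(\hat\nu-\nu)^T\delta=(f-\hat G-\delta)^T\delta\le K(\alpha^2+\rho^2).$$

The second and third terms of $\dot E$ sum to $-\alpha(z')^TG'+\alpha\delta^T(G^x)'$. Finally, $\bar v=v+O(\alpha)$ and $B'=Qv-Mv'+O(\alpha+\rho)$. This proves (14).

Next, $\bar v=-G^x-\alpha B-\nu$ gives

$$N'=-(z-z^*)^TG-\alpha(x-x^*)^TB-\nu^T(\bar x-x^*)+\nu^T\bar v+(x-x^*)^T\delta.\tag{16}$$

Monotonicity of $\Psi$, the definition of $Z^*$, and convexity of $g$ give

$$\begin{aligned}(x-x^*)^T\Psi(x)&\ge Y^{*T}h-\omega^{*T}g(x),\\ (x-x^*)^T\nabla_x\mathcal L&\ge\|h\|^2-Y^Th+\tilde\omega^T(g(x)-g(x^*)).\end{aligned}$$

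Add $(\lambda-\lambda^*)^TG^\lambda$ to the sum of these inequalities. By (1), $(\tilde\omega-\omega^*)^T(\omega+g(x)-\tilde\omega)\ge0$, so

$$(z-z^*)^TG\ge\|G^\lambda\|^2-\tilde\omega^Tg(x^*).$$

Together with (14) and (16), this proves (15).

Almost everywhere, $\tilde\omega_i'$ equals either $\omega_i'+g_i'$ or $0$. In both cases, $g_i'\tilde\omega_i'+\omega_i'(\omega_i'-\tilde\omega_i')=(\omega_i'-\tilde\omega_i')^2$. Differentiating (4) and using (3), we obtain

$$(z')^TG'\ge\|\Theta x'\|^2+\|(G^\lambda)'\|^2+\sum_i\tilde\omega_i(x_i')^T(\nabla g_i)'.\tag{17}$$

The gradient of a convex function with Lipschitz gradient is cocoercive, so $\|(\nabla g_i)'\|^2\le K(x_i')^T(\nabla g_i)'$. Thus (17) is nonnegative, as are the other terms of $D$. Since $Cx'=h'$ is part of $(G^\lambda)'$, equations (4), (11), and (17) also give

$$\|G^\lambda\|+\|Cx'\|+\|\Theta x'\|+\|(G^x)'-\Psi'\|\le K\sqrt D.$$

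Since $V$ is bounded and $\|\phi\|\le K\alpha$, integrating (15) yields $\int_{t_1}^{t_2}\alpha D\,dt\le K(1+I(t_1,t_2))$. By Lemma 2, $D$ and $\sqrt D$ are small. As $x'-v\to0$, the proof is complete. ∎

*Proof of Theorem 1:* We first show that the motion stops. Since $\hat A=0$, (2) gives

$$v^TMv'=n(Cv)^T\sum_jL^\dagger_{jj}C_jv_j'-(v^TQv)'.$$

The first term is small and the second is a derivative, so $\alpha^2v^TMv'$ is negligible. Thus the lag in the augmented term of $\hat G$ has no net effect.

Projecting the bounded vector $v$ onto $\ker C\cap\ker\Theta$ and using (8),

$$v^TQv\ge q\|v\|^2-K(\|Cv\|+\|\Theta v\|).$$

Also, $\|\phi\|\le\alpha\beta\|v\|$, and by Lemma 5, $\|(G^x)'\|$ is at most $\ell\|v\|$ plus a small function. Hence (14) gives

$$\dot E\lesssim-\alpha\nu^T\bar v-(q-\ell\beta)\alpha^2\|v\|^2\lesssim-c\,\alpha^2E.$$

The last step uses $\alpha\geq\alpha^2/\alpha_0$, $\bar v-v\to0$, and the smallness of $G^\lambda$. By Lemma 2, $E\to0$. Therefore $v\to0$ and $G^\lambda\to0$, so every limit point of $z$ lies in $Z^*$.

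We now identify the limit. The difference of two points of $\mathcal S$ lies in $\ker C$, and by (3) it also lies in $\ker\Theta$. By (8), $\Phi$ is strictly convex on $\mathcal S$, so it has a unique minimizer $x^\circ$ there. Let $Z^\circ=\{z^*\in Z^*:x^*=x^\circ\}$.

Since $v\to0$, all terms of (15) containing $v$ or $\phi$ are negligible, uniformly in $z^*\in Z^\circ$. Convexity of $\Phi$ then gives

$$\dot V\lesssim-\alpha^2(x-x^\circ)^T\nabla\Phi(x)\le-\alpha^2\big(\Phi(x)-\Phi(x^\circ)\big).$$

Let $W(t)$ be the minimum of $N$ over $z^*\in Z^\circ$. Integrate the last inequality with $z^*$ chosen as a minimizer at time $t_1$, and use $E\to0$. This gives (10) with $\psi=\Phi(x)-\Phi(x^\circ)$.

The remaining hypothesis of Lemma 2 also holds. Otherwise, $z$ would have a limit point in $Z^*\setminus Z^\circ$ with $\Phi\le\Phi(x^\circ)$, which is impossible. Hence $W\to0$. Since $e,\eta\to0$, the theorem follows. ∎

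*Proof of Theorem 2:* Here $Z^*$ is a single point, with $\omega^*=0$ and $C^TY^*=\Psi(x^*)$. Let $\xi=x-x^*$, $\zeta=(\xi,Y-Y^*)$, and

$$\mathcal A=\begin{bmatrix}-A-C^TC&C^T\\-C/2&0\end{bmatrix}.$$

Along $\zeta'=\mathcal A\zeta$, the derivative of $\frac12\|\xi\|^2+\|Y-Y^*\|^2$ is $-\xi^TA\xi-\|C\xi\|^2\le0$. Hence $\mathcal A$ has no eigenvalue in the open right half-plane, and its imaginary eigenvalues are semisimple. Their eigenvectors $(u,\upsilon)$ satisfy $Cu=0$ and $(A+A^T)u=0$.

A real null vector of $\mathcal A$ would produce other points of $Z^*$ near $z^*$, so $\mathcal A$ is nonsingular. It follows that the eigenvectors for an imaginary eigenvalue $-\mathrm i\theta$ are exactly the vectors $(u,0)$ with $u$ a neutral mode of frequency $\theta$. Such a mode also satisfies $u^{\mathsf H}A=\mathrm i\theta u^{\mathsf H}$.

We claim that, for every neutral mode,

$$\operatorname{Re}\,u^{\mathsf H}(Q+\mathrm i\theta M)u=\Delta(u).\tag{18}$$

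Since $\sum_iC_iu_i=0$, (2) gives $u^{\mathsf H}Qu=-\frac n4\sum_{i,j}R_{ij}(C_iu_i)^{\mathsf H}C_ju_j$. Next,

$$T_{ij}=\tfrac n2R_{ij}+\tfrac n2(L^\dagger_{jj}-L^\dagger_{ii}).$$

The second summand contributes nothing to $u^{\mathsf H}Mu$, because $u$ is both a left and a right eigenvector of $A+C^TC$ for the same eigenvalue. The part of $u^{\mathsf H}Mu$ formed from $R_{ij}C_i^TC_j$ is real. This proves (18).

*Part 1).* Since $x^*$ is interior and $g(x^*)<0$, we have $D\ge c(\|\nu\|+\|\tilde\omega\|)$. Thus $\nu$, $\tilde\omega$, and $\omega$ are small, and $\zeta'-\mathcal A\zeta$ is small.

Decompose $\zeta=\zeta_s+\sum_\theta(u_\theta,0)$ along the spectral subspaces of $\mathcal A$. Here $\zeta_s$ lies in the stable subspace, and $\theta$ ranges over frequencies of both signs. A quadratic Lyapunov function $\Pi$ on the stable subspace satisfies $\Pi(\zeta_s)'\le-\|\zeta_s\|^2$ up to a small term. By Lemma 2, $\zeta_s$ is small. Consequently, up to small terms,

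$$\xi=\sum_\theta u_\theta,\qquad u_\theta'=-\mathrm i\theta u_\theta,\qquad v=\tilde v:=-\sum_\theta\mathrm i\theta u_\theta,\qquad\tilde v'=-\sum_\theta\theta^2u_\theta.$$

With the small function $w=v-\tilde v$, we have

$$v^TMv'-\tilde v^TM\tilde v'=w^TMv'-(\tilde v')^TMw+(\tilde v^TMw)'.$$

Hence $v^TMv'$ may be replaced by $\tilde v^TM\tilde v'$ in (15), at a negligible cost.

Now substitute $B=\nabla\Phi(x^*)+Q\xi-Mv$ into the bracket in (15) and expand in the $u_\theta$. Up to a small term, each term linear in $u_\theta$ is a constant multiple of its own derivative. The same is true of each product of $u_\theta^{\mathsf H}$ and $u_\vartheta$ with $\theta\ne\vartheta$. By Lemma 2, these terms make negligible contributions. The remaining terms sum to

$$\sum_\theta(1+\theta^2)\,u_\theta^{\mathsf H}(Q+\mathrm i\theta M)u_\theta.$$

This sum is real, because $u_{-\theta}$ is the conjugate of $u_\theta$. By (18) and the hypothesis, it is at least $c\sum_\theta\|u_\theta\|^2$. Since $\phi=0$ and both $\zeta_s$ and $\omega$ are small,

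$$\dot V\lesssim-c\,\alpha^2\|z-z^*\|^2.$$

The function $V$ is continuous in $(z,\alpha)$ and vanishes at $(z^*,0)$. Lemma 2 therefore gives $V\to0$, which proves 1).

*Part 2).* Suppose that $x(t)$ has a limit $x^\infty$. Since $v'$ is bounded, $x'-v\to0$, and $\int_0^\infty\alpha\,dt=\infty$, we must have $v\to0$. Otherwise, $x$ would move by a fixed amount at arbitrarily late times.

Boundedness of $\lambda$ forces $h(x^\infty)=0$ and $g(x^\infty)\le0$. If $g_i(x_i^\infty)<0$, then $\omega_i'=-\frac12\min\{\omega_i,-g_i\}$ gives $\omega_i\to0$. Thus $G^\lambda\to0$, and $z\to z^*$.

From some integer time $k$ on, therefore, $\tilde\omega=0$ and the projection in (5) is inactive. The vector $X=(\zeta,e,\eta)$ then solves a fixed affine system and tends to zero. The homogeneous part of this system is

$$\dot X=\mathbb A(\alpha_t)X,\qquad\mathbb A(\alpha)=\operatorname{diag}(0,-\mathbb L)+\alpha\mathbb A_1.\tag{19}$$

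Here $\mathbb L$ is positive definite, with $\eta$ restricted to vectors whose blocks sum to zero. The $\zeta$-block of $\mathbb A_1$ is $\mathcal A$.

It suffices to find a solution of (19) that does not tend to zero. Indeed, the states at time $k$ from which the affine system converges to zero then lie in a proper affine subspace. The backward flow of (5) from time $k$ to time $0$ is locally Lipschitz, so it maps null sets to null sets. A countable union over $k$ then proves 2).

An analytic matrix family can be block diagonalized near $\alpha=0$ by an analytic similarity, according to any splitting of its spectrum at $0$ into disjoint groups [17, Ch. II]. Applied to (19), this gives a block analytic near $-\mathbb L$ and a block $\alpha(\mathcal A+O(\alpha))$. Apply it again to $\mathcal A+O(\alpha)$, whose imaginary eigenvalues at $\alpha=0$ are simple. We obtain

$$\Xi(\alpha)^{-1}\mathbb A(\alpha)\Xi(\alpha)=\operatorname{diag}\big(s_1(\alpha),\dots,s_l(\alpha),\mathbb B(\alpha)\big),$$

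with one $s_j$ for each frequency. The block $\mathbb B$ collects the two stable parts. After a constant change of basis in each, $\mathbb B+\mathbb B^{\mathsf H}$ is negative semidefinite for small $\alpha\geq0$.

Let $s=-\mathrm i\theta\alpha+O(\alpha^2)$ be one of the $s_j$. Choose its eigenvector so that $\xi=u+O(\alpha)$, where $u$ is a unit neutral mode. The rows for $e$ and $\eta$ give

$$e_{ij}=-sT_{ij}\xi_j+O(\alpha^2),\qquad\eta=-\tfrac{n\alpha}2L^\dagger\bar C\xi+O(\alpha^2).$$

Substitute these into the row for $\xi$ and multiply by $u^{\mathsf H}$. Using $Cu=0$ and $u^{\mathsf H}A=\mathrm i\theta u^{\mathsf H}$, we get

$$(s/\alpha+\mathrm i\theta)\,u^{\mathsf H}\xi=s\,u^{\mathsf H}M\xi-\alpha\,u^{\mathsf H}Q\xi+O(\alpha^2).$$

By (18),

$$\operatorname{Re}s=-\alpha^2\Delta(u)+O(\alpha^3).\tag{20}$$

If some $\Delta(u)<0$, use analyticity to label the eigenvalues so that $\operatorname{Re}s_1$ is largest for all small $\alpha>0$. Put $\mu=\operatorname{Re}s_1\ge0$ and $\chi=K|\dot\alpha|$. If instead $\int_0^\infty\alpha^2dt<\infty$, put $\mu=0$ and $\chi=K(|\dot\alpha|+\alpha^2)$. In both cases $\chi$ is integrable. Writing $\Xi^{-1}X=(X_1,X_2)$ with $X_1$ scalar, we have for large $t$

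$$\tfrac d{dt}|X_1|\ge\mu|X_1|-\chi(|X_1|+\|X_2\|),\qquad\tfrac d{dt}\|X_2\|\le\mu\|X_2\|+\chi(|X_1|+\|X_2\|).$$

Start from $X_1=1$ and $X_2=0$ at a time $t_0$ so large that $\int_{t_0}^\infty\chi\,dt<1/4$. While the ratio $\|X_2\|/|X_1|$ is at most $1$, its derivative is at most $4\chi$. It therefore stays below $1$. Then $\frac d{dt}\ln|X_1|\ge-2\chi$, so $|X_1|\ge e^{-1/2}$ for all $t\geq t_0$. The real or the imaginary part of this solution, continued backward in time, is the required solution of (19). ∎

*Remark 1:* Multiplying all edge weights by the same factor divides $Q$, $\beta$, and $\Delta$ by that factor. Hence uniformly faster communication changes neither (8) nor the sign of (9). It reduces the lag and the disagreement equally.

*Remark 2:* The first part of (9) equals $u^{\mathsf H}Qu\ge0$, so disagreement never feeds a mode. The second part is due to the lag. Let $\varphi_2,\dots,\varphi_n$ be orthonormal eigenvectors of $L$ for its positive eigenvalues, and put $w_k=(\operatorname{diag}(\varphi_k)\otimes I_m)u$. If $A$ is skew-symmetric, (2) turns the second part into

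$$-n\theta\sum_{k\ge2}\lambda_k(L)^{-1}\,w_k^{\mathsf H}(\theta I+\mathrm iA)w_k.$$

For a mode with $\theta=\|A\|$, this is nonpositive on every graph. Thus such a mode can have a positive balance only because the multipliers disagree.

## IV. Examples

The examples are evaluated exactly by Theorem 2. In both, $m=p=1$, $\Omega_i=[-1,1]$, $g_i\equiv-1$, $C_i=\sigma>0$, and $d_i=0$, so (5) is literally the algorithm of [1]. The costs are

$$J_i=\tfrac12A_{ii}x_i^2+x_i\sum_{j\ne i}A_{ij}x_j.$$

Let $S$ be the cyclic shift $(Sx)_i=x_{i+1}$, and let $\kappa>0$. Each matrix $A$ below maps $\mathbf 1^\perp$ bijectively onto itself. Hence the origin is an isolated point of the convex set $\mathcal S$, and $\mathcal S=\{0\}$.

*Example 1 (sharpness of Theorem 1):* Let $n=3$ and $A=\frac\kappa{\sqrt3}(S-S^T)$, a cyclic zero-sum game. Up to scaling and conjugation, the only neutral mode is $u_j=e^{2\pi\mathrm ij/3}$, with $\theta=\kappa$. Formula (9) gives

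$$\Delta(u)=\tfrac34(R_{12}+R_{23}+R_{31})(\sigma^2-2\kappa^2).$$

On any connected graph, and for $\sigma^2\ne2\kappa^2$, convergence from every initial state holds exactly when

$$\sigma^2>2\kappa^2\quad\text{and}\quad\int_0^\infty\alpha_t^2dt=\infty.$$

On the triangle with unit weights, $T_{ij}=1$ for $i\ne j$. Then $\ell=\beta=\kappa$, and the best constant in (8) is $q=\sigma^2/2$. The requirement $q>\ell\beta$ is therefore exactly $\sigma^2>2\kappa^2$. It cannot be weakened to $q>c\,\ell\beta$ for any $c<1$, and the gain condition of Theorem 1 cannot be dropped.

*Example 2 (links can destroy convergence):* Let $n=4$ and $A=\frac\kappa2(S-S^T)+ww^T$ with $w=(1,-1,1,-1)^T$. Up to scaling and conjugation, the only neutral mode is $u_j=\mathrm i^j$, with $\theta=\kappa$. Here

$$\Delta(u)=2\sigma^2(R_{13}+R_{24})-2\kappa^2(R_{12}+R_{23}+R_{34}+R_{41}).$$

Take unit weights. On the ring $1$–$2$–$3$–$4$–$1$, the resistance is $3/4$ between neighbors and $1$ between opposite nodes, so $\Delta=4\sigma^2-6\kappa^2$. On the complete graph, all resistances are $1/2$, so $\Delta=2\sigma^2-4\kappa^2$.

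For $\sigma=1$ and $\kappa=3/4$, these values are $5/8$ and $-1/4$. With $\alpha_t=(1+t)^{-1/2}$, the algorithm converges on the ring from every initial state. After the two missing links are added, the actions have no limit from almost every initial state. With $\alpha_t=(1+t)^{-1}$, this failure occurs on both graphs.

## V. Conclusion

We have shown that the two estimation errors of the DGP algorithm compete in merely monotone games, on the time scale $\int\alpha_t^2dt$. When this integral diverges and the multiplier disagreement dominates the lag in the sense of (8), the algorithm converges without any added stabilizing device. For quadratic games with a unique, interior variational GNE and simple neutral frequencies, the outcome is determined by the effective resistances through (9), unless the least balance is zero.

That borderline case remains open, as does an exact criterion for repeated frequencies, boundary equilibria, or nonlinear games. It would also be useful to let the players find the scaling in Corollary 1 without a shared bound on $\ell\beta$ and the graph spectrum.
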